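# Self-Calibrating Backup Controllers: Vanishing Safety Margins at a Fixed Small Noise Level for a Class of Conservative Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output feedback safety filters shrink the safe set by a bound on the estimation error. Under persistent bounded measurement noise, this bound normally has a positive floor. We show that for a class of nonlinear systems the controller can remove the floor. The class consists of analytic volume-preserving or Hamiltonian systems with bounded inputs that satisfy, at a safe equilibrium, linear controllability, a finite Lie rank condition, and either a time-reversal symmetry or a nondegenerate energy minimum. If the noise bound $\bar v$ and the initial uncertainty are below fixed thresholds, then one scalar output with nonzero gradient suffices to safely localize the undisturbed state to any accuracy. With pauses for this calibration, a perfect-state backup filter can be run with arbitrarily small tightening. Under a process disturbance bounded by $\bar w\le\bar v$, the least certifiable error in the volume-preserving class in dimension $n$ is $(\bar v\bar w^{n-1})^{1/n}$, up to a factor $\bar w^{-o(1)}$. For a fully actuated rigid spacecraft with small gyroscope noise and initial uncertainty, the floor can be removed if and only if the three principal moments of inertia are distinct.

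**Keywords:** Nonlinear Control, Safety-Critical Control, Output Feedback, Ensemble Control

## 1. Introduction

A controller that is unsure of its state must keep away from the boundary of the safe set. Control barrier functions (CBFs) [2] enforce safety when the state is known, and backup CBFs [3] do so under input bounds. When the state is only estimated, the barrier conditions are tightened to cover the estimation error [4, 5, 6, 7], or the uncertainty of a chosen estimator is included in a reachability problem [8].

Van Wijk et al. [1] treat input bounds and estimation error together. They propagate the true and estimated states under a common open-loop backup input, and keep a tube around the estimated flow safe. The radius of this tube is proportional to the error bound of the estimator, which is taken as given. For their linear observer, the bound tends to a positive multiple of the noise level. This leaves a basic question: how much of the perfect-state safe set *must* be given up because the sensor is noisy?

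For the systems specified in Assumptions 1 and 2, the loss can be made arbitrarily small. Suppose that the noise bound $\bar v$ and the initial distance from the equilibrium are below thresholds that depend only on the system. We prove the following.

* Without process disturbance, which is the setting of [1], a safe controller with bounded inputs localizes the state to any accuracy $\varepsilon$ in time $\varepsilon^{-o(1)}$, against adversarial noise (Theorem 2). The thresholds do not depend on $\varepsilon$.
* Every motion from the equilibrium that a perfect-state backup filter permits with positive margin can then be executed under output feedback. This can be repeated forever, with calibration pauses (Theorem 4).
* With a disturbance bounded by $\bar w\le\bar v$, the least certifiable error in the volume-preserving case is $(\bar v\bar w^{n-1})^{1/n}$ up to a subpolynomial factor. The lower bound holds for all causal controllers and estimators (Theorem 3 and Corollary 1).

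We consider volume-preserving systems because no open-loop input can shrink the volume of their uncertainty, so the improvement has to come through the noisy sensor. Both examples in [1] preserve volume. Our controller stretches the uncertainty set into a needle longer than the noise, takes one measurement, and undoes the stretch.

Using feedback to refine coarse measurements goes back at least to Delchamps [9]; see also [10]. Those works use sharp quantizer or detector thresholds in linear systems, which adversarial noise would blur. Reversible amplification as a way to defeat detection noise is known in quantum metrology [11, 12].

The difficulty here is undoing the stretch. The needle has a fixed length, so its nonlinear distortion must be cancelled to arbitrary precision on a set of fixed size. This is an ensemble control problem. The results we know on approximating nonlinear flows in this way use driftless systems [13] or unbounded inputs [14]; see also [15]. Theorem 1 provides the required local result with drift, arbitrarily small input bounds and state constraints. Its proof combines commutator constructions in the style of Solovay and Kitaev [16] with a correction scheme on shrinking complex domains, as in KAM theory. Recursive correction of imperfect operations appears for quantum gates in [17, 18].

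Section 2 collects background, and Section 3 states the problem. Section 4 constructs the open-loop maneuvers. Section 5 closes the loop and proves the main results. Section 6 treats mechanical systems and the spacecraft, and Section 7 concludes.

## 2. Preliminaries

### 2.1. Backup Control Barrier Functions

Consider
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad n\ge2,\quad u\in\mathcal U. \tag{1}$$
Here $f$ and the columns $g_i$ of $g$ are real analytic, and $\mathcal U$ is a compact convex polytope with $0$ in its interior. The safe set $\mathcal C_{\rm S}=\{h\ge0\}$ is compact, $h$ is $C^1$, and $h(0)>0$.

A backup controller $k_{\rm b}:\mathcal C_{\rm S}\to\mathcal U$ is a $C^1$ law that renders a compact backup set $\mathcal C_{\rm B}\subset\{h>0\}$ forward invariant. We take it to stabilize the origin asymptotically, with $\mathcal C_{\rm B}$ in the basin of attraction. Let $\phi_{\rm b}$ be its flow. For a horizon $T>0$ and a margin $0<m\le\min_{\mathcal C_{\rm B}}h$, put
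$$\mathcal C_{\rm BI}^m=\{x:\ h(\phi_{\rm b}(\tau,x))\ge m\ \ \forall\tau\in[0,T],\ \ \phi_{\rm b}(T,x)\in\mathcal C_{\rm B}\}. \tag{2}$$
This set is forward invariant under $k_{\rm b}$. The perfect-state backup filter modifies a primary controller so that the state stays in it [3].

### 2.2. Holomorphic Maps Near the Identity

We write $|\cdot|$ for the Euclidean norm, $D_r$ for the open ball of radius $r$ about $0$ in $\mathbb C^n$, and $\|F\|_r=\sup_{D_r}|F|$. The time-one map of a vector field $Y$ is $e^Y$, and $[X,Y]=DY\,X-DX\,Y$. We use three standard facts about holomorphic maps.

**(F1)** $\|DF\|_{r-\sigma}\le\|F\|_r/\sigma$, and every homogeneous component of $F$ has norm at most $\|F\|_r$.

**(F2)** Let $r'\le r$. A polynomial of degree at most $k$ satisfies $\|F\|_r\le(r/r')^k\|F\|_{r'}$. If instead $F=O(|x|^k)$, then $\|F\|_{r'}\le(r'/r)^k\|F\|_r$.

**(F3)** Let $F_i=\mathrm{id}+X_i$ and $S=\sum_i\|X_i\|_r\le\sigma/16$. On $D_{r-\sigma}$, each $F_i$ has an inverse within $S$ of the identity, and, with absolute constants,
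$$F_p\circ\cdots\circ F_1=\mathrm{id}+\textstyle\sum_iX_i+O(S^2/\sigma),$$
$$F_2^{-1}\circ F_1^{-1}\circ F_2\circ F_1=\mathrm{id}+[X_1,X_2]+O(S^3/\sigma^2).$$

The first is Cauchy's estimate, and the second is the maximum principle on complex lines. The third follows from (F1), Taylor's formula and the contraction principle.

Finally, define
$$\Lambda_C(\eta)=\exp\!\big(C\,[\log\log(16+1/\eta)]^4\big).$$
This function is decreasing and equals $\eta^{-o(1)}$ as $\eta\to0$. The positive constants $c$ and $C$ may change between occurrences.

## 3. Problem Formulation

The true system is
$$\dot x=f(x)+g(x)u+w,\qquad y=z(x)+v,\qquad |x(0)|\le\bar e_0. \tag{3}$$
The function $z$ is $C^1$. The signals $v,w$ are measurable, with $|v(t)|\le\bar v$ and $|w(t)|\le\bar w$ for all $t$. We take $\bar v,\bar e_0>0$ and allow $\bar w=0$.

Let $\mathcal L,\mathcal L_h,\mathcal L_z\ge1$ be Lipschitz constants of $f+gu$ (uniformly in $u\in\mathcal U$), $h$ and $z$ on a compact convex set $\mathcal X$ containing the unit neighborhood of $\mathcal C_{\rm S}$.

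**Assumption 1 (Conservative Dynamics).** One of the following cases holds, and is fixed throughout.

* **(V)** The fields $f,g_i$ are divergence free. Put $G=SL_n(\mathbb R)$ and $\nu=n$.
* **(H)** The fields $f,g_i$ are Hamiltonian, that is, of the form $\Omega\nabla\mathcal H$ for the standard symplectic matrix $\Omega$. Let $G$ be the symplectic group and put $\nu=2$.

Let $\mathfrak g_j$, $j\ge-1$, be the space of homogeneous polynomial vector fields of degree $j+1$ of the chosen type. A map is *conservative* if its Jacobian lies everywhere in $G$, or in its complexification $G_{\mathbb C}$ for holomorphic maps.

If $F=x+O(|x|^2)$ is conservative, then the lowest-order term of $F-\mathrm{id}$ lies in some $\mathfrak g_j$ with $j\ge1$. Indeed, the Jacobian of that term takes values in the Lie algebra of the group.

**Assumption 2 (Conditions at the Equilibrium).** We have $f(0)=0$, and:

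1. The pair $(Df(0),g(0))$ is controllable.
2. The second-order Taylor polynomials at $0$ of the fields in the Lie algebra generated by $f,g_i$ fill $\mathfrak g_{-1}\oplus\mathfrak g_0\oplus\mathfrak g_1$.
3. Either $f$ and $g$ are even functions, or (H) holds and the Hamiltonian of $f$ has a positive definite Hessian at $0$.
4. $Dz(0)\ne0$.

Condition 2 is a finite rank test, and it fails for every linear system. No lower bound on the size of $\mathcal U$ is imposed.

**Definition 1 (Certifiable Error).** A controller is any causal map from output histories to measurable inputs with values in $\mathcal U$. A number $\delta$ is *certifiable* if some controller, in every run of (3), keeps $x\in\mathcal C_{\rm S}$ up to a finite time determined by the outputs, and then reports an estimate within $\delta$ of the current state. Let $\delta^\star$ be the infimum of the certifiable numbers.

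**Problem Statement.** Determine $\delta^\star$. Determine also which motions allowed by the perfect-state filter can be executed by (3) while $x(t)\in\mathcal C_{\rm S}$ for all $t\ge0$.

## 4. Open-loop Maneuvers

Assumptions 1 and 2 hold throughout this section. We construct inputs that move an entire ball of states by a prescribed affine map, to any accuracy.

### 4.1. Basic Maneuvers

**Lemma 1 (Maneuvers Exact to Second Order).** There are piecewise constant inputs of bounded duration, with values in $\mathcal U$ and indexed by $Y$ near $0$ in $\mathfrak g_{-1}\oplus\mathfrak g_0\oplus\mathfrak g_1$, whose flow maps for (1) satisfy
$$\Psi_Y(x)=e^Y(x)+O(|x|^3). \tag{4}$$
The map $(Y,x)\mapsto\Psi_Y(x)$ extends holomorphically to a complex neighborhood of $(0,0)$. For real $(Y,x)$ near $(0,0)$, the trajectories stay in a compact set $\mathcal K\subset\{h>0\}$.

*Proof.* The 2-jets at $0$ of conservative maps have the form $b+M(x+Q(x))$. They form the manifold $\mathcal J=\mathbb R^n\times G\times\mathfrak g_1$. Composition with flows lifts (1) to $\mathcal J$. Condition 2 is the Lie algebra rank condition for the lifted system at the identity jet.

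Fix a closed ball $\mathcal K\subset\{h>0\}$ centered at $0$, and consider piecewise constant inputs with values in the interior of $\mathcal U$. Call such an input a *loop* if it takes $0$ to $0$ within the interior of $\mathcal K$. Call it *regular* if its jet depends submersively on its values and durations. Regularity persists when an input is appended or a loop is prepended.

By the proof of Krener's theorem [19, Ch. 8], the rank condition gives regular inputs of arbitrarily small amplitude and duration. By condition 1, a small piecewise constant input returns the resulting state to $0$ in any fixed time $\tau>0$. Hence there are regular loops with Jacobian arbitrarily close to $e^{\tau Df(0)}$. The jets of regular loops therefore form a nonempty open semigroup in the group $\{b=0\}$. Their linear parts form a nonempty open semigroup $\Sigma_1\subset G$.

*The linear parts fill $G$.* Suppose first that $f,g$ are even. If $x(t)$ is a trajectory on $[0,t_1]$, then $-x(t_1-t)$ is a trajectory for the reversed input. Reversing a loop thus inverts its Jacobian, so $I\in\Sigma_1$.

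In the other case of condition 3, take $\tau$ small. Every symplectic matrix near $e^{\tau Df(0)}$ is then the time-one map of a positive definite quadratic Hamiltonian. So some $M\in\Sigma_1$ preserves a definite form, and its powers $M^{-j}$, $j\ge1$, come arbitrarily close to $M$. One of them lies in $\Sigma_1$, which gives $I=M^jM^{-j}\in\Sigma_1$.

In both cases $\Sigma_1$ contains a neighborhood of $I$. Since $G$ is connected, $\Sigma_1=G$.

*The quadratic part can be cancelled.* We use the argument for semidirect products from [20]. Let $\Sigma_0$ be the set of $Q$ for which $x+Q(x)$ is the jet of a regular loop. It is nonempty, open and closed under addition.

Suppose that a nonzero linear functional $\ell$ is nonnegative on $\Sigma_0$. Given $M\in G$, place $j$ copies of the loop for $Q$ between fixed loops with Jacobians $M^{-1}$ and $M$. Letting $j\to\infty$ gives $\ell(M\circ Q\circ M^{-1})\ge0$.

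The average of $M\circ Q\circ M^{-1}$ over $\{\pm I\}$ is zero when $n$ is even. Its average over $SO(n)$ is zero when $n$ is odd, since an equivariant map of degree two is a multiple of $|x|x$, which is not polynomial. Hence $\ell$ vanishes on the open set $\Sigma_0$, a contradiction.

Thus $0$ is a convex combination of points of $\Sigma_0$. By openness, the weights may be taken rational. Clearing denominators gives $0\in\Sigma_0$.

We now have a regular loop whose jet is the identity. Compose an analytic local section of its submersion with the map sending $Y$ to the 2-jet of $e^Y$. This gives the required inputs. Their flows are analytic in the initial state, the input values and the durations. ∎

We call the maps $\Psi_Y$, for real $Y$ in a fixed small compact neighborhood of $0$, *basic maneuvers*. On a ball of fixed radius, the remainder in (4) has a fixed size. The rest of the section removes it.

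### 4.2. Generating Polynomial Fields

From now on the spaces $\mathfrak g_j$ are complexified, and $\mathfrak n_k=\mathfrak g_1\oplus\cdots\oplus\mathfrak g_k$. A field is real if its coefficients are real. A linear or affine map is real if it preserves real fields. Constants in this subsection depend only on $n$.

**Lemma 2 (Brackets at Polynomial Cost).** Let $\ell\ge1$, $k\ge2\ell$ and $r\in[1,2]$. There are real $A_1,\dots,A_p\in\mathfrak n_\ell$ and real linear maps $B_0,\dots,B_p:\mathfrak n_{2\ell}\to\mathfrak n_\ell$ such that
$$Z=B_0(Z)+\sum_{i=1}^p[A_i,B_i(Z)]\qquad\forall Z\in\mathfrak n_{2\ell}. \tag{5}$$
The number $p$, the norms $\|A_i\|_r$, and the operator norms of the $B_i$ for $\|\cdot\|_r$ are at most $k^c$.

*Proof.* By rescaling, take $r=1$. Let $B_0$ be the projection onto $\mathfrak n_\ell$. By (F1), it suffices to treat each $\mathfrak g_j$ with $\ell<j\le2\ell$.

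Write $j=j_1+j_2$ with $1\le j_1,j_2\le\ell$. Let $x_1,x_2$ be two coordinates, chosen as a conjugate pair in case (H). The fields
$$A=x_1^{j_1+1}\partial_1-(j_1+1)x_1^{j_1}x_2\partial_2\in\mathfrak g_{j_1},\qquad B=x_1^{j_2+1}\partial_2\in\mathfrak g_{j_2}$$
have bracket $Z_0=(j+2)x_1^{j+1}\partial_2$. Here $\|A\|_1\le j+2$, $\|B\|_1=1$ and $\|Z_0\|_1\ge1$.

The unitary matrices $O\in G_{\mathbb C}$ form a compact group. It acts on fields by conjugation, preserving brackets and $\|\cdot\|_1$. Its action on $\mathfrak g_j$ is irreducible [21]: this space is the kernel of the contraction on $\mathrm{Sym}^{j+1}(\mathbb C^n)^*\otimes\mathbb C^n$ in case (V), and is $\mathrm{Sym}^{j+2}(\mathbb C^n)^*$ in case (H).

Let $d=\dim\mathfrak g_j\le n(j+2)^n$. Choose a Hermitian norm within a factor $d$ of $\|\cdot\|_1$, and average its square over the group. For the resulting invariant inner product, Schur orthogonality gives
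$$Z=\frac d{\langle Z_0,Z_0\rangle}\int\langle Z,OZ_0\rangle\,OZ_0\,dO.$$

Choose a basis $O_1Z_0,\dots,O_dZ_0$ from the orbit with determinant of maximal modulus. By Cramer's rule, every $OZ_0$ has coordinates of modulus at most one in this basis. The coordinates of $Z$ therefore satisfy $|\lambda_i(Z)|\le d^2\|Z\|_1$, and
$$Z=\sum_i[O_iA,\lambda_i(Z)O_iB].$$

For real $Z$, take real parts of the coefficients. Each bracket becomes two brackets of real fields, and no norm increases. Extend the resulting identity complex linearly. ∎

A *word* is a finite sequence of letters $Y_1,\dots,Y_N\in\mathfrak g_1$. Its partial products are $P_i=e^{Y_i}\circ\cdots\circ e^{Y_1}$, with $P_0=\mathrm{id}$.

**Lemma 3 (Short Words of Quadratic Flows).** Let $k$ be a sufficiently large power of two, and let $r\in[1,2]$. There are $\theta\in[e^{-c\log^2k},1/k]$ and a word of length $N\le e^{c\log^3k}$, whose letters are real affine functions of $Z\in\mathfrak n_k$, such that for $\|Z\|_r\le1$,
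$$\|Y_i\|_r\le\theta,\qquad\|P_i-\mathrm{id}\|_r\le k^{-4},\qquad\|P_N-\mathrm{id}-\theta Z\|_r\le\theta k^{-4}. \tag{6}$$

*Proof.* Put $l_*=\log_2k$, $\sigma=k^{-2}$ and $r_l=r+2(l_*-l)\sigma\le r+1/k$. By (F2), $\|Z\|_{r_0}\le3\|Z\|_r$ on $\mathfrak n_k$.

Let $K=k^{c_1}$ for a large integer $c_1\ge4$, and let $\theta=K^{-l_*-2}$. Write $\lesssim$ for inequality up to a power of $k$ whose exponent depends on $n$, but not on $c_1$ or $l$.

For $l=0,\dots,l_*$ we construct a word $W_l(Z)$, real affine in $Z\in\mathfrak n_{2^l}$, with the following properties when $\|Z\|_r\le1$.

* It has at most $(K/\theta)^l$ letters, each with $\|Y_i\|_r\le\theta$.
* On $D_{r_l}$, its partial products are within $K^{l+1}\theta$ of the identity.
* On $D_{r_l}$, its product is within $\eta_l=K^{l+1}\theta^2$ of $\mathrm{id}+\theta Z$.

Note that $\theta^2\le\eta_l\le\theta/K$. For $l=0$, use the single letter $\theta Z$.

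For the inductive step, apply Lemma 2 with $\ell=2^l$. After rescaling its terms, (5) reads
$$Z/q=B_0(Z)+\sum_i[A_i,B_i(Z)],$$
where $q\lesssim1$ is a positive integer and all $A_i,B_i$ have norm at most one.

Reversing a word and negating its letters inverts its product, and retraces the same intermediate points. We may therefore form the commutator of $W_l(A_i)$ and $W_l(B_i(Z))$ as a word. By (F1) and (F3), its product on $D_{r_l-\sigma}$ is
$$\mathrm{id}+\theta^2[A_i,B_i(Z)]+O(\theta\eta_l/\sigma+\theta^3/\sigma^2).$$
The remainder is $\lesssim\theta\eta_l$.

Concatenate these $p$ commutators, repeat the result $1/\theta$ times, and append $W_l(B_0(Z))$. Define $W_{l+1}(Z)$ as $q$ repetitions of this block.

The displacements of all the commutators and appended words have norms summing to $S\lesssim\theta$. Their leading terms sum to $\theta Z$, and their remainders sum to $\lesssim\eta_l$. By (F3), the product on $D_{r_{l+1}}$ differs from $\mathrm{id}+\theta Z$ by $\lesssim\eta_l$. The partial products move points by $\lesssim K^{l+1}\theta$, and the length grows by a factor $\lesssim1/\theta$.

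Choose $c_1$ so that $K$ exceeds these implicit factors and the smallness conditions in (F3) hold. This closes the induction. The case $l=l_*$ gives (6) and the stated bounds on $\theta$ and $N$. ∎

### 4.3. Existence of Arbitrarily Accurate Maneuvers

The system cannot execute the letters of Lemma 3 exactly. The next two lemmas show that inexact letters can be used to correct their own errors.

Work in the coordinate $x/\rho$, again denoted $x$, where $\rho\in(0,1]$ will be fixed below. Let $\mathcal Y$ be the disjoint union of the balls $\|Y\|_1<a$ in $\mathfrak g_{-1}\oplus\mathfrak g_0$ and in $\mathfrak g_1$. Fix $a\le1/200$ so small that, in the original coordinates, fields with $\|Y\|_1\le2a$ are in the parameter range of Lemma 1.

**Definition 2 (Realization).** An *$(r,\epsilon,N)$-realization* is a family of maps $\Phi_Y=e^Y\circ E_Y$ on $D_r$, indexed by $Y\in\mathcal Y$, with two properties.

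* The map $E_Y(x)$ is holomorphic in $(Y,x)$ and conservative. It satisfies $E_Y(x)=x+O(|x|^2)$ and $\|E_Y-\mathrm{id}\|_r\le\epsilon$.
* For real $Y$, the map $\Phi_Y$ is a composition of at most $N$ basic maneuvers, and all partial compositions map $D_r$ into $D_4$.

**Lemma 4 (Initial Realization).** For every $\epsilon>0$ and all sufficiently small $\rho$, a $(2,\epsilon,N)$-realization exists for some $N$.

*Proof.* In the new coordinate, the remainder in (4) is $O(\rho^2|x|^3)$. An affine field $b+Mx$ corresponds to $\rho b+Mx$ in the original coordinate, so one basic maneuver realizes it with error $O(\rho^2)$.

A quadratic field $Y$ corresponds to $Y/\rho$. With $p=\lceil1/\rho\rceil$, the field $Y/p$ is therefore in range. Iterate its maneuver $p$ times. Since $e^{Y/p}$ has Lipschitz constant $1+O(1/p)$ on $D_4$, the $i$-th iterate is within $O(\rho)$ of $e^{iY/p}$ on $D_2$. The last iterate has the same 2-jet as $e^Y$. ∎

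**Lemma 5 (Self-Correction).** There is $k_0$, depending only on $n$ and $a$, with the following property. Let $k\ge k_0$ be a power of two and $r\in[3/2,2]$. If an $(r,e^{-\sqrt k},N)$-realization exists, then so does an
$$\big(r-4/\sqrt k,\ e^{-\sqrt{2k}},\ Ne^{c\log^3k}\big)\text{-realization}.$$

*Proof.* Put $\epsilon=e^{-\sqrt k}$, $s=r-1/k$ and $s'=r-2/k$. Apply Lemma 3 at radius $s$, obtaining $\theta$ and a word of length $N'$. For large $k$,
$$\theta<a,\qquad(3N'+1)\epsilon\le\theta k^{-4}. \tag{7}$$

*Executing the word.* Replace each $e^{Y_i}$ by $\Phi_{Y_i}$, and call the new partial products $\widetilde P_i$. We claim that for $x\in D_{s'}$,
$$\widetilde P_i(x)=P_i(\xi_i)\quad\text{with}\quad|\xi_i-x|\le2i\epsilon.$$

By (6) and (F1), $P_i-\mathrm{id}$ is $\frac12$-Lipschitz on $D_{s-1/(2k)}$. Assume the claim for $i$. Then $P_i(\xi_i)\in D_r$, and $E_{Y_{i+1}}$ moves this point by at most $\epsilon$. By the contraction principle, the moved point is $P_i(\xi_{i+1})$ with $|\xi_{i+1}-\xi_i|\le2\epsilon$. Inequality (7) keeps these points in $D_{s-1/(2k)}$. Applying $e^{Y_{i+1}}$ proves the claim for $i+1$.

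For $Y\in\mathcal Y$ and $\|Z\|_s<1$, the claim together with (6) and (7) gives
$$E_Y\circ\widetilde P_{N'}=\mathrm{id}+\theta(Z+R_{Y,Z}),\qquad\|R_{Y,Z}\|_{s'}\le2k^{-4}. \tag{8}$$
This map is conservative, tangent to the identity, and holomorphic in $(Y,Z,x)$.

*Cancelling the first $k$ orders.* On homogeneous fields of degree $j+1$, define a projection onto $\mathfrak g_j$ by
$$\pi_jX=X-\frac{\operatorname{div}X}{n+j}\,x\quad\text{in case (V)},\qquad\pi_jX=\frac{\Omega\nabla(x^\top\Omega^{-1}X)}{j+2}\quad\text{in case (H)}.$$
By (F1) and (F2), differentiation costs a factor $O(j)$. The norms of the $\pi_j$ are therefore bounded in terms of $n$.

Let $\pi R$ be the sum of these projections of the components of $R$ for $1\le j\le k$. Then $\|\pi R\|_s\le Ck\|R\|_{s'}$. For large $k$, the holomorphic map $Z\mapsto-\pi R_{Y,Z}$ thus sends the unit ball of $\mathfrak n_k$ into the ball of radius $1/4$. By Cauchy's estimate, it is a $\frac12$-contraction of the closed ball of radius $1/2$.

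Its fixed point $Z(Y)$ is the uniform limit of the iterates of $0$. Hence $Z(Y)$ is holomorphic in $Y$, and real for real $Y$.

Let $E'_Y$ be the map (8) with $Z=Z(Y)$, so that $\pi(E'_Y-\mathrm{id})=0$. Since $E'_Y$ is conservative, the lowest-order term of $E'_Y-\mathrm{id}$ lies in some $\mathfrak g_j$ and is fixed by $\pi_j$. It follows that $j>k$.

*Gaining accuracy.* We have shown that $E'_Y-\mathrm{id}=O(|x|^{k+2})$, and $\|E'_Y-\mathrm{id}\|_{s'}\le1$. With $r'=r-4/\sqrt k$, (F2) gives
$$\|E'_Y-\mathrm{id}\|_{r'}\le(r'/s')^k\le e^{1-2\sqrt k}\le e^{-\sqrt{2k}}.$$

Finally, $e^Y\circ E'_Y=\Phi_Y\circ\widetilde P_{N'}$ is a composition of $N'+1$ maps of the old realization. Each is applied at a point of $D_r$, and all parameters are real when $Y$ is real. The second property in Definition 2 is therefore inherited. ∎

**Theorem 1 (Open-loop Realization of Affine Maps).** Under Assumptions 1 and 2, there are $\rho,a,C>0$ with the following property. Let $Y\in\mathfrak g_{-1}\oplus\mathfrak g_0$ be real with $\|Y\|_\rho<a\rho$, and let $0<\eta\le\rho$. Then there is a piecewise constant input, with values in $\mathcal U$ and duration at most $\Lambda_C(\eta)$, such that every trajectory of (3) with
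$$|x(0)|\le\rho,\qquad\bar w\le\eta/\Lambda_C(\eta)$$
stays in $\mathcal C_{\rm S}$ and ends within $\eta$ of $e^Y(x(0))$.

*Proof.* Take $k_0$ to be a power of two so large that $\sum_{j\ge0}4/\sqrt{2^jk_0}\le1/2$. Fix $\rho$ by Lemma 4 with $\epsilon=e^{-\sqrt{k_0}}$. Repeated use of Lemma 5 gives, for every $k=2^jk_0$, a $(3/2,e^{-\sqrt k},N)$-realization with $N\le Ce^{c\log^4k}$.

Choose the least such $k$ with $e^{-\sqrt k}\le\eta/4$. Then $N\le\Lambda_C(\eta)$. Since $e^Y$ is $2$-Lipschitz and $\rho\le1$, the undisturbed error is at most $\eta/2$.

To include the disturbance, let $Q_i$ be the partial compositions of basic maneuvers, in the rescaled coordinate. They map $D_{3/2}$ into $D_4$, so their first and second derivatives on $D_{5/4}$ are bounded uniformly in $i$ and $k$. Their Jacobians have determinant one, so the inverse Jacobians are uniformly bounded too.

By Grönwall's inequality, the disturbance changes the trajectory of one basic maneuver by at most $C\bar w$. By the inverse function theorem and induction, the state after $i$ maneuvers is $Q_i(\xi_i)$ with $|\xi_i-x(0)|\le Ci\bar w$, provided that $CN\bar w\le1/8$.

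The trajectory therefore stays within $C\bar w$ of $\mathcal K$, and the disturbance adds at most $CN\bar w$ to the final error. Enlarging the constant in $\Lambda_C$ gives all the assertions. ∎

## 5. Closed-loop Calibration and Safety

### 5.1. Existence of a Safe Calibrating Controller

**Theorem 2 (Calibration Below the Noise Level).** Under Assumptions 1 and 2, there are $v_*,e_*,C>0$, depending only on $f,g,z,h$ and $\mathcal U$, with the following property. Let $\bar v\le v_*$, $\bar e_0\le e_*$ and $\varepsilon>0$, and suppose that
$$\bar w\le\frac{\varepsilon}{\Lambda_C(\varepsilon)}\min\Big\{1,\frac\varepsilon{\bar v}\Big\}^{1/(\nu-1)}. \tag{9}$$
Then a controller with values in $\mathcal U$ keeps every run of (3) in $\mathcal C_{\rm S}$ and terminates, by time $\Lambda_C(\varepsilon)$, with $|x|\le\varepsilon$. In particular, $\delta^\star=0$ when $\bar w=0$.

*Proof.* Choose a component $\zeta$ of $z$ with $\nabla\zeta(0)=\lambda b$, where $\lambda>0$ and $|b|=1$. Put $\beta=1/(20\sqrt n)$ and $\gamma=1/(\nu-1)$. Choose $0<e_*<a\rho/2$ such that
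$$|\zeta(x)-\zeta(0)-\lambda b^\top x|\le\beta\lambda|x|\qquad\text{for }|x|\le2e_*. \tag{10}$$
Let $v_*=\min\{1,\beta\lambda\}\,e_*$.

We describe one round. It starts from an unknown state $\xi_0$ with $|\xi_0|\le s$, where $\varepsilon<s\le e_*$, and ends with $|x|\le s/2$. Put
$$\mu=\max\{1,\bar v/(\beta\lambda s)\},\qquad\text{so that}\quad\mu s\le e_*.$$

*Stretching and returning.* For each coordinate $i$, let $S_i\in G$ be diagonal and multiply $x_i$ by $\mu$. In case (V), it multiplies all other coordinates by $\mu^{-\gamma}$. In case (H), it multiplies the conjugate coordinate by $\mu^{-1}$ and fixes the rest.

The orthogonal matrices in $G$ form a compact connected group that is transitive on the sphere. Choose such a matrix $O_i$ taking the $i$-th unit vector to $b$. Then $b^\top O_iS_ix=\mu x_i$.

For each $i$ in turn, go from $I$ to $S_i$, then to $O_iS_i$, and back along the same path. Subdivision gives a chain $I=M_0,\dots,M_J=I$ with $J\le C(1+\log\mu)$, such that
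$$\|M_j\|\le\mu,\qquad\|M_j^{-1}\|\le\mu^\gamma,$$
and each $M_jM_{j-1}^{-1}$ is a map $e^Y$ allowed in Theorem 1.

Execute these maps with accuracy $\eta=\beta s/(J\mu^\gamma)$. Write the state after step $j$ as $M_j\xi_j$. Then $|\xi_j-\xi_{j-1}|\le\mu^\gamma\eta$, and by induction
$$|\xi_j-\xi_0|\le\beta s,\qquad|M_j\xi_j|\le2\mu s\le2e_*\le\rho. \tag{11}$$
Theorem 1 therefore applies at every step.

*Measuring.* When $M_j=O_iS_i$, read the output $y_\zeta$ corresponding to $\zeta$, and set
$$\hat\xi_i=\frac{y_\zeta-\zeta(0)}{\lambda\mu}.$$
By (10) and (11), this differs from the $i$-th coordinate of $\xi_0$ by at most
$$\beta s+2\beta s+\frac{\bar v}{\lambda\mu}\le4\beta s.$$
Hence the vector $\hat\xi$ of these readings satisfies $|\hat\xi-\xi_0|\le s/5$.

*Recentering.* At the end of the chain the state is $\xi_J$. Execute the translation by $-\hat\xi$ with accuracy $\eta$, which is allowed because $|\hat\xi|<a\rho$. The new state has norm at most $s/5+2\beta s\le s/2$.

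Start with $s=e_*$ and halve until $s\le\varepsilon$. If any round is needed, the number of rounds and each $J$ are at most $C\log(e/\varepsilon)$. In every round,
$$\eta\ge\frac{c\,\varepsilon\min\{1,\varepsilon/\bar v\}^\gamma}{\log(e/\varepsilon)}\ge c\,\varepsilon^3.$$
For a large enough constant $C$, (9) thus implies every disturbance condition required by Theorem 1, and the total duration is at most $\Lambda_C(\varepsilon)$. ∎

**Remark 1 (A Noise Threshold Is Necessary).** If $\bar v\ge\max_{\mathcal C_{\rm S}}|z|$, then the output may be identically zero in every safe run. All initial states then receive the same input, and conservation of volume gives $\delta^\star\ge\bar e_0$.

### 5.2. Limits Under Process Disturbances

**Theorem 3 (Lower Bound for All Controllers).** Suppose that $f,g_i$ are divergence free. Put $d=\min\{\bar e_0,\bar v/\mathcal L_z,1\}$, and let $0<\bar w\le d$. Then
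$$\delta^\star\ge c\,(d\,\bar w^{n-1})^{1/n},$$
where $c>0$ depends only on $n$ and $\mathcal L$.

*Proof.* Take a controller as in Definition 1. Let $(x^*,u^*)$ be its run with $x(0)=0$, $v=0$ and $w=0$, and let $t_f$ be its reporting time.

Consider any disturbed trajectory under $u^*$ that stays within $d$ of $x^*$ on $[0,t_f]$. It produces the same output with the admissible noise $z(x^*)-z(x)$. By causality, it is a closed-loop run with the same report. We show that the endpoints of such trajectories fill a large volume.

Compose the vector field with the projection onto $\mathcal X$, which makes it globally $\mathcal L$-Lipschitz without affecting these trajectories. Extend time to $[-d/\bar w,0)$, with dynamics $\dot x=w$ and $x^*=0$ there.

For each $t_1$, consider the trajectories under $u^*$ that agree with $x^*$ up to $t_1$ and are disturbed afterwards. Let $D(t_1)$ be the supremum of their distances from $x^*$ up to time $t_f$. By Grönwall's inequality, $D$ is continuous. Also $D(t_f)=0$ and $D(-d/\bar w)\ge d$. Fix $t_1$ with $D(t_1)=d$. All the corresponding trajectories give the same report. Let $\mathcal R_t$ be their set of states at time $t$.

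One of them is at distance at least $3d/4$ from $x^*$ at some time $t_2$. Put $\Delta=1/(4\mathcal L)$. A disturbance acting for time $\Delta$ moves an endpoint by at most $\bar w\Delta e^{\mathcal L\Delta}\le d/3$. Hence $t_2-\Delta\ge t_1$.

Switch off the disturbance of this trajectory on $[t_2-\Delta,t_2]$, and scale the earlier disturbance by a factor ranging over $[0,1]$. The endpoints trace a curve $\Gamma\subset\mathcal R_{t_2}$ of diameter at least $d/3$.

For any of these trajectories $x(t)$, and any vector $p$ with $|p|\le\Delta\bar w/2$, the curve
$$x(t)+p\,(t-t_2+\Delta)/\Delta,\qquad t\in[t_2-\Delta,t_2],$$
is a trajectory with disturbance at most $|p|/\Delta+\mathcal L|p|\le\bar w$. So $\mathcal R_{t_2}$ contains the $\Delta\bar w/2$-neighborhood of $\Gamma$, whose volume is at least $c\,d\,\bar w^{n-1}$.

The undisturbed flow carries this neighborhood into $\mathcal R_{t_f}$ and preserves its volume. The reported ball must contain $\mathcal R_{t_f}$, which proves the bound. ∎

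**Corollary 1 (Sharp Error Exponent).** Let Assumptions 1 and 2 hold, with $\bar e_0=e_*$ and $0<\bar w\le\bar v\le v_*$. Then
$$c\,(\bar v\bar w^{n-1})^{1/n}\le\delta^\star\le\Lambda_C(\bar w)\,(\bar v\bar w^{\nu-1})^{1/\nu}. \tag{12}$$
The exponents agree in case (V), and in case (H) when $n=2$.

*Proof.* We have $d\ge c\bar v$, so Theorem 3 with disturbance bound $\min\{\bar w,d\}$ gives the lower bound. For the upper bound, let $\varepsilon$ be the right-hand side of (12), with the constant $C$ of Theorem 2. Then $\varepsilon\ge\bar w$, so $\Lambda_C(\varepsilon)\le\Lambda_C(\bar w)$, and (9) follows by substitution. ∎

### 5.3. Output Feedback Safety-Critical Control

A *mission* of margin $m$ and length $T_{\rm m}$ is a solution $\hat x$ of (1) on $[0,T_{\rm m}]$ that starts at $0$ and stays in $\mathcal C_{\rm BI}^m$. It may be generated online, by applying the perfect-state filter at $\hat x$ to any primary controller.

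**Theorem 4 (Recovery of the Perfect-State Filter).** Let Assumptions 1 and 2 hold, with $\bar v\le v_*$ and $\bar e_0\le e_*$. For every margin $m$, length $T_{\rm m}$ and tolerance $\delta>0$, there is $w_*>0$ such that the following holds when $\bar w\le w_*$.

An output feedback controller executes any infinite sequence of such missions, separated by pauses of bounded duration. It achieves $|x-\hat x|\le\delta$ during each mission, and
$$u(t)\in\mathcal U,\qquad x(t)\in\mathcal C_{\rm S}\qquad\forall t\ge0.$$
If $\bar w=0$, then $m$, $T_{\rm m}$ and $\delta$ may vary arbitrarily between missions, with pause lengths depending on them.

*Proof.* We may assume that $\delta\le\min\{m/\mathcal L_h,e_*/2\}$. Choose $T'\ge T$ such that the backup flow takes all of $\mathcal C_{\rm BI}^m$ into $\{|x|\le e_*/2\}$ at time $T'$. Put
$$\varepsilon=\tfrac12\,\delta\,e^{-\mathcal L(T_{\rm m}+T')},$$
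and let $w_*\le\varepsilon$ be the right-hand side of (9). Repeat the following cycle.

1. Calibrate to $|x|\le\varepsilon$ by Theorem 2, and set $\hat x=0$.
2. Propagate $\hat x$ along the mission, and apply the same input to the plant.
3. Apply $k_{\rm b}(\hat x)$ to both systems for time $T'$.

The first stage is safe by Theorem 2. During the other two, $\hat x\in\mathcal C_{\rm BI}^m$, and Grönwall's inequality gives
$$|x-\hat x|\le(\varepsilon+\bar w/\mathcal L)\,e^{\mathcal L(T_{\rm m}+T')}\le\delta.$$
This is the open-loop flow bound of [1] with a disturbance term. It implies $h(x)\ge m-\mathcal L_h\delta\ge0$.

The cycle ends with $|x|\le e_*$, so it can be repeated. Each cycle lasts at least $T$, so the cycles cover all time. Since $v_*$ and $e_*$ do not depend on $m$, $T_{\rm m}$ or $\delta$, the last assertion follows. ∎

**Corollary 2 (No Loss of Reachable Safe States).** Under the assumptions of Theorem 4, let $\bar w=0$. There is one controller, safe for all time, such that the closure of every run contains every state visited by any mission of positive margin.

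*Proof.* Take a countable dense subset of these states. Run a mission through each of them infinitely often, with tolerances tending to zero. ∎

**Remark 2 (Feasibility).** The filter of [1] may become infeasible, and must then switch to the backup controller. During a mission, our estimate has no innovation term and its tightening is constant. The filtering problem is therefore exactly the perfect-state problem for $\mathcal C_{\rm BI}^m$, with the same feasibility guarantees.

## 6. Examples

The conclusions below hold for every input set containing $0$ in its interior, unless stated otherwise.

**Case Study 1 (Mechanical Systems).** Consider
$$\dot q=p,\qquad\dot p=-\nabla V(q)+u,\qquad y=q_1+v,$$
where $V$ is analytic with a nondegenerate minimum at $0$. Suppose that $P(\partial)V$ is nonconstant for every nonzero constant-coefficient operator $P(\partial)$ made of derivatives of orders two and three. We verify Assumption 2 in case (H). Only condition 2 needs an argument.

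The Poisson algebra generated by $\mathcal H=\frac12|p|^2+V$ and the $q_i$ contains the $p_i$, and hence all $\partial^\alpha V$ with $|\alpha|\ge1$. The parts of degrees two and three of these derivatives span all polynomials in $q$ made of terms of those degrees. Otherwise some $P(\partial)\ne0$ would satisfy $\partial^\alpha P(\partial)V(0)=0$ for all $|\alpha|\ge1$, making $P(\partial)V$ constant.

Modulo constants and terms of order four, the algebra thus contains every $q_iq_j$, the cubic $q_1^3$, and $|p|^2$. The quadratic functions in this list generate $\mathfrak g_0$. Irreducibility then gives all of $\mathfrak g_1$ from $q_1^3$.

The pendulum $V=1-\cos q$ satisfies the condition. Below the thresholds, it has $\delta^\star=0$ when $\bar w=0$. In the range of Corollary 1, $\delta^\star$ equals $\sqrt{\bar v\bar w}$ up to a subpolynomial factor.

For the double integrator in [1], a constant position offset is invisible under every input. There $\delta^\star\ge\min\{\bar e_0,\bar v\}$ even when $\bar w=0$.

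**Case Study 2 (Spacecraft Rotation).** The rigid body in [1], written in principal axes, is
$$\dot\omega_1=a_1\omega_2\omega_3+u_1/J_1,\qquad a_1=(J_2-J_3)/J_1,$$
together with the cyclic permutations of this equation. The output is $y=\omega+v$, and $\mathcal C_{\rm S}=\{|\omega|\le\omega_{\max}\}$.

**Proposition 1 (Dichotomy for the Rigid Body).** Let $\bar w=0$.

1. If $J_1,J_2,J_3$ are distinct, then Assumptions 1(V) and 2 hold. Hence $\delta^\star=0$ for all sufficiently small $\bar v$ and $\bar e_0$.
2. If two moments coincide, then $\delta^\star\ge\min\{\bar e_0,\bar v\}$.

*Proof.* The fields are even and divergence free, and $g$ is invertible. For the first part, only condition 2 remains.

The Lie algebra contains all constant fields. It therefore contains the linear fields $\partial f/\partial\omega_i$, whose matrices, in terms of the matrix units $E_{ij}$, are
$$a_2E_{23}+a_3E_{32},\qquad a_1E_{13}+a_3E_{31},\qquad a_1E_{12}+a_2E_{21}.$$
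The commutator of the first two is $a_3(a_2E_{21}-a_1E_{12})$. Since every $a_i$ is nonzero, combining it with the third gives $E_{12}$ and $E_{21}$. Cyclic permutation gives all off-diagonal matrix units, and these generate $\mathfrak g_0$. The drift is a nonzero element of $\mathfrak g_1$, so irreducibility gives all of $\mathfrak g_1$.

For the second part, let $J_2=J_3$. Two solutions with the same input and the same $\omega_1(0)$ have the same $\omega_1(t)$. Their difference obeys a linear equation with a skew-symmetric matrix, so it rotates in the $(\omega_2,\omega_3)$ plane. A whole disc of radius $\min\{\bar e_0,\bar v\}$ around the noise-free run from $0$ is therefore indistinguishable from that run at all times. ∎

The dichotomy carries over to safety. Take the backup law of [1], which gives $\dot\omega=-K_{\rm b}\omega$, and its torque condition $u_{\max}\ge\|J\|\omega_{\max}(K_{\rm b}+\omega_{\max})$. For large $T$, every interior point of $\mathcal C_{\rm S}$ lies on a slow radial mission.

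With distinct moments and noise below the threshold, Corollary 2 then gives a safe controller whose every run is dense in all of $\mathcal C_{\rm S}$. Under a disturbance, Corollary 1 gives the least error as $\bar v^{1/3}\bar w^{2/3}$ up to a subpolynomial factor.

With $J_2=J_3$, as in the simulation of [1], the noise-free run from $0$ of every safe controller must satisfy
$$\omega_1^2+\Big(\sqrt{\omega_2^2+\omega_3^2}+\min\{\bar e_0,\bar v\}\Big)^2\le\omega_{\max}^2.$$
For that body, a tightening of the order of the noise is unavoidable.

## 7. Conclusion

For analytic conservative systems satisfying Assumption 2, measurement noise below a fixed threshold imposes no minimum safety margin. Without process disturbance, bounded inputs can localize the state to any accuracy, and output feedback can execute every positive-margin mission of the perfect-state backup filter. With a disturbance, the least error in the volume-preserving case is $(\bar v\bar w^{n-1})^{1/n}$ up to a subpolynomial factor.

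These are existence results. The thresholds are not computed and may be small, calibration interrupts the mission and may be long, and any model error must fit within $\bar w$. In the Hamiltonian case with $n\ge4$, the two exponents in (12) differ, and we have not determined the optimal one.
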